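# Relating the upper and lower restricted isometry constants of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The upper and lower restricted isometry constants of a Gaussian matrix are normally estimated one at a time. We ask what one of them says about the other. Let $u\sqrt m$ and $\ell\sqrt m$ be the largest and smallest values of $\|Ax\|_2$ on a subset of the unit sphere, where $A$ has $m$ rows. We prove that the pairs $(\ell,u)$ attainable as $m\to\infty$, over all sets in all dimensions, are exactly those with $0\le\ell\le1\le u$ and
$$u+\ell\ge2,\qquad u^2-2\log u\le\ell^2-2\log\ell .$$
Thus a Gaussian matrix stretches every set at least as much as it shrinks it, and the shrinking in turn limits the stretching. For sparse vectors in the linear regime, the usual two-sided constant is therefore always the upper one. We also show that, for any number of rows, the Gaussian width in Gordon's escape theorem can be replaced by a smaller quadratic width, up to a factor $1+\epsilon$ and an additive constant. The first inequality extends to $\ell_2/\ell_1$ isometries and to convex Lipschitz losses.

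**Index Terms:** Restricted isometry constants; escape through a mesh; ultrametricity.

## 1 Introduction

Let $A$ be an $m\times n$ matrix with i.i.d. standard normal entries. We call such a matrix Gaussian. Recovery of a sparse $x$ from $Ax$ by $\ell_1$-minimization can be guaranteed once one knows how much $A$ stretches and shrinks sparse vectors [6]. For a nonempty closed $T\subset S^{n-1}$, put
$$\xi_{uric}=\max_{x\in T}\|Ax\|,\quad \xi_{lric}=\min_{x\in T}\|Ax\|,\quad u_m(T)=\frac{E\xi_{uric}}{\sqrt m},\quad \ell_m(T)=\frac{E\xi_{lric}}{\sqrt m},$$
where $\|\cdot\|$ is the Euclidean norm. Both extremes are 1-Lipschitz in $A$, so they concentrate around their means. The restricted isometry constants correspond to the set $S_{ric}$ of $k$-sparse unit vectors.

Let $w(T)=E\max_{x\in T}h^Tx$, with $h$ standard normal. Gordon's inequalities [10] give
$$1-\frac{w(T)+1}{\sqrt m}\le\ell_m(T)\le u_m(T)\le1+\frac{w(T)}{\sqrt m}.\tag{1}$$
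Stojnic [18] evaluated (1) for $S_{ric}$ in the linear regime $m=\alpha n$, $k=\beta n$. He then sharpened both sides by an exponential, or lifted, comparison, improving on the union bounds of [5, 3].

His sharpened bounds have two curious features. First, both depend on the set through the same function ($I_{lric}=I_{uric}$ in his notation). Second, they are no longer symmetric about 1. At $\alpha=0.1$, $\beta=0.01$, for example, the interval $[0.0808,1.9192]$ becomes $[0.2882,1.8525]$. Outer bounds cannot tell whether these features belong to the constants themselves. So we ask: **do the true upper and lower constants constrain each other, and which pairs can occur?**

The answer is the region
$$\mathcal D=\{(\ell,u)\in[0,1]\times[1,\infty):\ u+\ell\ge2,\ J(u)\le J(\ell)\},\qquad J(r)=r^2-1-2\log r,\tag{2}$$
with $J(0)=\infty$. The region is thin. For instance, $u=1.25$ forces $0.75\le\ell\le0.77$, whatever the set.

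Several earlier results are related. The asymmetry of the bounds was stressed in [5], and replica estimates of both constants appear in [17]. For fixed $k$ and $m\asymp\log n$, Dong, Jiang, Pham and Yao [8] computed the two-sided constant and found that it equals the upper one. They leave the linear regime open. When $T$ is the discrete cube, $\xi_{uric}$ is the ground state of the Hopfield model, whose free energy was recently determined in [1]. For a convex function of a single Gaussian vector, lower deviations are known to be smaller than upper ones [16, 23, 7]. This handles orthonormal sets, whose images are independent. We know of no earlier sharp relation between the two extremes on a general set.

Our proof computes neither constant. We take two independent matrices and look for vectors that the first stretches and the second shrinks. By Panchenko's ultrametricity theorem [14], both distortions are governed by one concave function. Two inequalities for concave functions and a maximum principle then give (2).

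In Section 2 we determine the joint range. In Section 3 we identify a quantity that separates the two distortions and use it to strengthen the left side of (1). Section 4 treats other isometries, and Section 5 contains concluding remarks.

## 2 Relating $\xi_{uric}$ and $\xi_{lric}$

It will be useful to let the two matrices have different sizes. In this section $m\to\infty$, and $A_1,A_2$ are independent Gaussian matrices with $m_1,m_2$ rows, where $m_i/m\to\kappa_i\in(0,\infty)$. The sets $T_m$ lie in spheres of arbitrary dimension and satisfy $w(T_m)=O(\sqrt m)$. Since $w(T)\le E\xi_{uric}\le\sqrt m+w(T)$, this just says that $u_m(T_m)$ is bounded.

### 2.1 Probabilistic approach to relating $\xi_{uric}$ and $\xi_{lric}$

We first reduce to finite sets in dimension proportional to $m$.

**Lemma 1.** *Let $F_i:\mathbb R^{m_i}\to\mathbb R$ be 1-Lipschitz and let $\delta>0$. There are an integer $K$ and finite sets $T'_m\subset S^{Km-1}$ with $\log|T'_m|=O(m)$ such that, for large $m$, replacing $T_m$ by $T_m'$ changes each of $E\max_xF_i(A_ix)$ and $E\min_xF_i(A_ix)$ by at most $\delta\sqrt m$.*

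*Proof.* Take independent Gaussian matrices $B$ of size $Km\times n$ and $A_i'$ of size $m_i\times Km$. Write $A_i'=(A_i'A_i'^T)^{1/2}P_i$. Then $P_i$ has orthonormal rows, so $P_iB$ has the law of $A_i$.

By (1) and concentration, the following hold with probability tending to one, uniformly in $x\in T_m$ and with constants independent of $K$:

- the singular values of $A_i'$ and the norms $\|Bx\|$ are $\sqrt{Km}+O(\sqrt m)$;
- $\|P_iBx\|=O(\sqrt m)$;
- the extremes of $F_i(P_iBx)$ are within $m^{1/4}$ of their means.

On this event $x'=Bx/\|Bx\|$ satisfies $\|A_i'x'-P_iBx\|=O(\sqrt{m/K})$. Fix a $B$ for which the event has conditional probability at least $1/2$. The extremes of $F_i(A_i'x')$ concentrate for this fixed $B$, so their means are within $O(\sqrt{m/K})+o(\sqrt m)$ of the original means.

Let $T_m'$ be a $1/K$-net of the set of all $x'$, with at most $(3K)^{Km}$ points. Passing to the net costs another $O(\sqrt{m/K})$. Now take $K$ large. ∎

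Through Lemma 5 we assume that $T_m\subset S^{Km-1}$ and $\log|T_m|\le C_0m$. For $s\in\mathbb R^2$ set
$$v_i(x)=\frac{\|A_ix\|^2}{m_i},\qquad H_s(x)=\frac12\sum_{i=1}^2m_is_iv_i(x),\qquad f_m(s)=\frac1mE\log\sum_{x\in T_m}e^{H_s(x)}.$$
The functions $f_m$ and $m^{-1}E\max_x H_s(x)$ are convex and uniformly Lipschitz. Pass to a subsequence along which they converge to $f$ and $f_\infty$. Then $f_\infty$ is sublinear and $f_\infty\le f\le f_\infty+C_0$.

Write $[s,v]=\frac12\sum_i\kappa_is_iv_i$, and define
$$\mathcal K=\{v:[s,v]\le f_\infty(s)\text{ for all }s\},\qquad \Sigma(v)=\inf_s\,(f(s)-[s,v]).$$
The set $\mathcal K$ is compact and convex, and its $i$-th projection is $[\lim\ell_{m_i}^2,\lim u_{m_i}^2]$. The function $\Sigma$ is upper semicontinuous. It takes values in $[0,C_0]$ on $\mathcal K$ and equals $-\infty$ elsewhere. By convex duality,
$$f(s)=\max_{v\in\mathcal K}\,(\Sigma(v)+[s,v]).$$
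We say that **$s$ selects $v$** if $v$ is the only maximizer. In that case $f$ is differentiable at $s$ and $\partial_if(s)=\kappa_iv_i/2$.

We next add the standard spin glass perturbation. Fix $s$. Let $X_p$, $p\ge1$, be centered Gaussian processes with covariances $(x^Tx')^p$, independent of each other and of the matrices. For $t\in[0,3]^{\mathbb N}$, add $m^{1/3}\sum_p2^{-p}t_pX_p(x)$ to $H_s(x)$. This changes $f_m$ by $O(m^{-1/3})$. By the Gaussian Poincaré inequality, the log-partition function has variance $O(m)$, uniformly in $t$.

Let $\langle\cdot\rangle$ denote averaging over independent samples $x^1,x^2,\dots$ from the perturbed Gibbs measure, and put $R_{ab}=(x^a)^Tx^b$. The next lemma collects the known facts that we need.

**Lemma 2.** *There is a deterministic choice $t=t(m)$ such that, for all $d\ge2$ and $p\ge1$,*
$$E\langle\Psi R_{1,d+1}^p\rangle=\frac1dE\langle\Psi\rangle E\langle R_{12}^p\rangle+\frac1d\sum_{a=2}^dE\langle\Psi R_{1a}^p\rangle+o(1),\tag{3}$$
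*uniformly over functions $|\Psi|\le1$ of $x^1,\dots,x^d,A_1,A_2$. Every distributional limit of $(R_{ab})$ almost surely satisfies*
$$R_{12}\ge0,\qquad R_{13}\ge\min(R_{12},R_{23}).\tag{4}$$

*Proof.* By [15, Section 3.2], the average of $E\langle|X_p-E\langle X_p\rangle|\rangle$ over $t\in[1,2]^{\mathbb N}$ is $O(m^{1/4})$ for each $p$. That argument uses only convexity in $t_p$, the variance bound above, and $EX_p(x)^2=1$. Choose $t(m)$ so that this quantity is $o(m^{1/3})$ for every $p$.

Gaussian integration by parts in $E\langle\Psi X_p(x^1)\rangle-E\langle\Psi\rangle E\langle X_p(x^1)\rangle$ now gives the Ghirlanda–Guerra identities (3). The matrices are held fixed in this step, so $\Psi$ may depend on them. Any limiting overlap array obeying these identities satisfies (4), by Talagrand's positivity principle and Panchenko's ultrametricity theorem ([14], [15, Chapter 2]). ∎

The integral in the next lemma is familiar from spherical spin glasses [21]; see also [1, Lemma 2.2]. We need it for arbitrary sets, for both signs of $s_i$, and with the same $\lambda$ for both matrices.

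**Lemma 3.** *If $s$ selects $v$, there is a concave nonincreasing function $\lambda:[0,1]\to[0,1]$ such that, for $i=1,2$,*
$$s_i\lambda(0)<1,\qquad v_i=\int_0^1\frac{dq}{(1-s_i\lambda(q))^2}.\tag{5}$$

*Proof.* For $\tau,\epsilon>0$, Markov's inequality bounds the Gibbs probability of $\pm(v_i(x)-v_i)\ge\epsilon$ by
$$\exp\Big(m\big[f(s\pm\tau e_i)-f(s)\mp\tau\kappa_iv_i/2-\tau\kappa_i\epsilon/2+o_P(1)\big]\Big).$$
Since $f$ is differentiable at $s$, this tends to zero in probability when $\tau$ is small. Thus $v_i(x)$ concentrates at $v_i$.

Put $Q^{(i)}_{ab}=(A_ix^a)^TA_ix^b/m_i$. These variables have bounded second moments. Pass to a subsequence along which the three arrays $R,Q^{(1)},Q^{(2)}$ converge jointly in law. Let $\mu$ be the limiting law of $R_{12}$, and set
$$\zeta(r)=\mu([0,r]),\qquad\lambda(r)=\int_r^1\zeta(q)\,dq=1-\int\max(q,r)\,d\mu(q).$$
This $\lambda$ is concave and nonincreasing. We now fix $i$ and drop it from $s_i$, $v_i$ and $Q^{(i)}$.

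Integrate by parts in one row $a$ of $A_i$, using the factor $a^Tx^1$. For continuous $\phi$ this gives
$$E\langle Q_{11}\rangle=1+sE\langle Q_{11}-R_{12}Q_{12}\rangle,$$
$$E\langle\phi(R_{12})Q_{12}\rangle=E\big\langle\phi(R_{12})\,[R_{12}+s(Q_{12}+R_{12}Q_{22}-2R_{13}Q_{23})]\big\rangle .$$
In the limit $Q_{aa}=v$. With $(R,Q)=(R_{12},Q_{12})$, the first identity becomes
$$sE[RQ]=1+sv-v.\tag{6}$$

To simplify the second, put $r=R_{23}$. By (4), if $R_{13}>r$ then $R_{12}=r$, and otherwise $R_{13}=\min(R_{12},r)$. Hence
$$\phi(R_{12})R_{13}=\phi(R_{12})\min(R_{12},r)+\phi(r)(R_{13}-r)_+ .$$
By (3), given $(R_{23},Q_{23})$, each of $R_{12}$ and $R_{13}$ has law $\frac12(\mu+\delta_r)$. The second identity therefore becomes
$$E[Q\,\Lambda\phi(R)]=(1+sv)E[R\phi(R)],\tag{7}$$
where
$$\Lambda\phi(r)=(1-s\lambda(r))\phi(r)+s\int\phi(q)\min(q,r)\,d\mu(q).$$

First take $\phi=1$. Then $\Lambda\phi(r)=1-s\lambda(0)+sr$, and (6) and (7) give
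$$(1-s\lambda(0))(v-EQ)=\lambda(0).$$
Since $Q\le v$, this forces $s\lambda(0)<1$ when $\lambda(0)>0$. When $\lambda(0)=0$ that inequality is trivial.

We may therefore take $\phi(r)=\int_0^r(1-s\lambda(q))^{-2}dq$. Put $M=\phi(1)$. For almost every $r$,
$$(\Lambda\phi)'(r)=(1-s\lambda(r))\phi'(r)+s\int\phi(\max(q,r))\,d\mu(q)=\frac1{1-s\lambda(r)}+sM-s\int_r^1\zeta\phi'\,dq.$$
Because $\lambda'=-\zeta$, we have $s\int_r^1\zeta\phi'\,dq=(1-s\lambda(r))^{-1}-1$. Together with $\Lambda\phi(0)=0$, this yields $\Lambda\phi(r)=(1+sM)r$. Evaluating at $r=1$ gives $sE[R\phi(R)]=1+sM-M$.

Multiplying (7) by $s$ and using (6), we get
$$(1+sM)(1+sv-v)=(1+sv)(1+sM-M),$$
which reduces to $v=M$. ∎

The two boundaries of $\mathcal D$ come from the following two inequalities.

**Lemma 4.** *If $s$ selects $v$ and $s_1>0>s_2$, then $v_1,v_2>0$ and*
$$\frac{1-v_1^{-1/2}}{s_1}\ge\frac{1-v_2^{-1/2}}{s_2},\qquad\frac{1-v_1^{-1}}{s_1}\le\frac{1-v_2^{-1}}{s_2}.\tag{8}$$

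*Proof.* Let $M(\sigma)=\int_0^1(1-\sigma\lambda)^{-2}dq$ for $\sigma\lambda(0)<1$. Then $M(0)=1$ and $M(s_i)=v_i$. It is enough to show that $M^{-1/2}$ is concave and $M^{-1}$ is convex.

Fix $\sigma$. Introduce the variable $\tau\in[0,1]$ by $d\tau=M^{-1}(1-\sigma\lambda)^{-2}dq$, and let $\eta=\lambda/(1-\sigma\lambda)$. Then $M'/M=2\int\eta\,d\tau$ and $M''/M=6\int\eta^2d\tau$. Consequently
$$(M^{-1/2})''=3M^{-1/2}\Big[\Big(\int\eta\,d\tau\Big)^2-\int\eta^2d\tau\Big],\qquad(M^{-1})''=M^{-1}\Big[8\Big(\int\eta\,d\tau\Big)^2-6\int\eta^2d\tau\Big].$$
The first expression is nonpositive by Cauchy–Schwarz.

For the second, note that $d\eta/d\tau=M\lambda'(q)$ is nonincreasing. Thus $\eta$ is a nonnegative concave function of $\tau$. Favard's inequality [9] states that such functions on $[0,1]$ satisfy $\int\eta^2\le\frac43(\int\eta)^2$, so the second expression is nonnegative. ∎

We pass from (8) to the extremes by a maximum principle. It applies even if $f$ has points of nondifferentiability.

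**Lemma 5.** *Let $V_1,V_2$ be strictly convex $C^1$ functions on intervals containing the projections of $\mathcal K$, and let $\theta>0$. There is a point $v\in\mathcal K$ that is selected by $s=(\theta V_1'(v_1),\theta V_2'(v_2))$ and maximizes $\kappa_1V_1(v_1)+\kappa_2V_2(v_2)$ over $\mathcal K$ up to an error $2C_0/\theta$.*

*Proof.* Let $v$ maximize $\Sigma(v)+\frac\theta2\sum_i\kappa_iV_i(v_i)$. The error bound follows from $0\le\Sigma\le C_0$. For $v'\ne v$ in $\mathcal K$, strict convexity gives
$$\Sigma(v')-\Sigma(v)\le-\frac\theta2\sum_i\kappa_i\big(V_i(v_i')-V_i(v_i)\big)<-[s,v'-v].$$
Hence $s$ selects $v$. ∎

**Lemma 6.** *Let $T_m$ be arbitrary sets with $u_{m_1}(T_m)\to u<\infty$ and $\ell_{m_2}(T_m)\to\ell$. Then*
$$\kappa_2(1-\ell)^2\le\kappa_1(u-1)^2,\qquad\kappa_1J(u)\le\kappa_2J(\ell).\tag{9}$$

*Proof.* Considering a single point of $T_m$ shows that $\ell\le1\le u$. Both conditions in (9) are closed, so by Lemma 1 we may work in the finite setting above. For a function $V$, write
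$$\bar V(v)=\kappa_1V(\max(v_1,1))+\kappa_2V(\min(v_2,1)).$$
In both parts of the proof we normalize $V_1(1)=V_2(1)=0$.

For the first inequality let $V(y)=(\sqrt y-1)^2$, so that $V'(y)=1-y^{-1/2}$. Apply Lemma 5 with
$$V_1'(y)=\max(V'(y),0)+\epsilon e^y,\qquad V_2'(y)=\begin{cases}V'\big(\frac{y+\epsilon}{1+\epsilon}\big),&y\le1,\\ \epsilon(y-1),&y\ge1.\end{cases}$$
Suppose that the resulting point has $v_2<1$. Then $s_1>0>s_2$ and
$$V'(v_1)/s_1<1/\theta<V'(v_2)/s_2,$$
contrary to (8). So $v_2\ge1$.

Let $\theta\to\infty$ and $\epsilon\to0$. Since $\sum_i\kappa_iV_i(v_i)\to\bar V(v)$ uniformly on $\mathcal K$, the maximum of $\bar V$ is attained at a point with $v_2\ge1$. This maximum is therefore at most $\kappa_1V(u^2)$. It is at least $\kappa_2V(\ell^2)$, because $\mathcal K$ contains a point with $v_2=\ell^2$.

For the second inequality we may assume $\ell>0$. Let $V(y)=y-1-\log y$, so that $V'(y)=1-y^{-1}$, and take
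$$V_1'(y)=\begin{cases}\epsilon(y-1),&y\le1,\\V'(y),&y\ge1,\end{cases}\qquad V_2'(y)=\min(V'(y),0)-\epsilon e^{-y}.$$
If the point from Lemma 5 has $v_1>1$, then $s_1>0>s_2$ and
$$V'(v_1)/s_1=1/\theta>V'(v_2)/s_2,$$
again contrary to (8). This time the maximum of $\bar V$ is attained at a point with $v_1\le1$. It is thus at most $\kappa_2V(\ell^2)$, and it is at least $\kappa_1V(u^2)$. ∎

We can now state the main result.

**Theorem 1** (joint range). *Over all sequences of sets $T_m$ in spheres of arbitrary dimension, the finite limit points of $(\ell_m(T_m),u_m(T_m))$ as $m\to\infty$ form exactly the region $\mathcal D$ in (2).*

*Moreover, if $w(T_m)=O(\sqrt m)$ and $\epsilon>0$, the probability that $(\xi_{lric},\xi_{uric})/\sqrt m$ is farther than $\epsilon$ from $\mathcal D$ is exponentially small in $m$.*

*Proof.* Lemma 6 with $m_1=m_2=m$ places every limit point in $\mathcal D$. The probability statement then follows from Gaussian concentration.

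Conversely, fix $(\ell,u)\in\mathcal D$. The unit sphere of a subspace of dimension $\lfloor(1-\ell)^2m\rfloor+1$ has the limiting pair $(\ell,2-\ell)$, by the classical limits of the extreme singular values [4].

Next take $\lceil e^{mJ(u)/2}\rceil$ orthonormal vectors. The corresponding variables $\|Ax\|/\sqrt m$ are independent, and by Cramér's theorem they have rate function $J/2$. Their limiting pair is therefore $(\ell^*,u)$, where $\ell^*\le1$ solves $J(\ell^*)=J(u)$.

Membership in $\mathcal D$ says that $2-\ell\le u$ and $\ell\le\ell^*$. So the union of the two sets has the limiting pair $(\ell,u)$. ∎

For $T=S_{ric}$, the customary constants are $\mathcal U=\xi_{uric}^2/m-1$, $\mathcal L=1-\xi_{lric}^2/m$ and $\delta_k=\max(\mathcal U,\mathcal L)$.

**Corollary 1** (the two-sided constant is the upper one). *For every $c>0$ there is $c'>0$ such that, if $k\log(en/k)\ge cm$ and $m$ is large, then*
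$$P(\delta_k=\mathcal U\ge\mathcal L+c')\ge1-e^{-c'm}.$$
*In particular, this holds throughout the linear regime.*

*Proof.* Choosing $x$ as a function of the first row alone shows that $E\xi_{uric}^2\ge w(T)^2+m-1$. Since $w(S_{ric})^2$ is of order $k\log(en/k)$, every limit point $u$ exceeds 1 by an amount depending only on $c$. For finite $u$, the inequality $\ell\ge\max(2-u,0)$ gives
$$(u^2-1)-(1-\ell^2)\ge2\min(u-1,1)^2.$$
The case $u_m\to\infty$ is trivial because $\mathcal L\le1$. Concentration completes the proof. ∎

### 2.2 Numerical results – the joint range

Table 1 lists the exact range of $\ell$ for several values of $u$. Near $u=1$ this range has length about $(u-1)^2/3$. In terms of the customary constants, $\mathcal U\to1/\sqrt2$ confines the limit points of $\mathcal L$ to $[0.478,0.520]$.

**Table 1.** Possible values of $\ell$ given $u$.

| $u$ | 1.10 | 1.25 | 1.50 | 1.75 | 2.00 | 2.50 |
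|---|---|---|---|---|---|---|
| smallest $\ell$ (subspaces) | 0.900 | 0.750 | 0.500 | 0.250 | 0 | 0 |
| largest $\ell$ (orthonormal sets) | 0.903 | 0.769 | 0.574 | 0.412 | 0.282 | 0.111 |

## 3 Separating the two distortions

By Lemma 6, the shrinking $\sqrt{m_2}(1-\ell)$ at one number of rows is at most the stretching $\sqrt{m_1}(u-1)$ at any other. This suggests that a quantity independent of the number of rows lies between them.

Let $G=(B+B^T)/\sqrt2$, with $B$ an $n\times n$ Gaussian matrix, and define the quadratic width
$$g(T)=\tfrac12E\max_{x\in T}x^TGx.$$
Below, $C$ denotes absolute constants. We have
$$g(T)\le w(T)\le C(g(T)+1).\tag{10}$$
Indeed, with $R=x^Tx'$, the increments of $\frac12x^TGx$ have variance $1-R^2\le2(1-R)$. The Sudakov–Fernique inequality gives the left side. The increments of $|h^Tx|$ are subgaussian at scale $\sqrt{2(1-|R|)}\le\sqrt{2(1-R^2)}$, so Talagrand's comparison theorem [22] gives the right side. For orthonormal sets, $g=w/\sqrt2$.

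One half of the separation is known. Stojnic [19, Lemma 4] compared $y^TAx$ with a sum of two independent quadratic forms. His argument is written for the cube but works for any $T$. The largest eigenvalue of an $m\times m$ matrix distributed like $G$ has mean $2\sqrt m+O(1)$ [11], so that comparison gives
$$E\xi_{uric}\ge\sqrt m+g(T)-C.\tag{11}$$
We will obtain the other half from Lemma 6.

### 3.1 Probabilistic approach to separating the distortions

For a fixed $T$, both distortions tend to $g(T)$ as $m\to\infty$, by the central limit theorem. We need a version of this fact that is uniform in the dimension.

**Lemma 7.** *For each $\eta>0$ there is $K$ with the following property. If $\omega\ge\max(K,w(T))$ and $m\ge K\omega^2$, then $E\xi_{uric}-\sqrt m$ and $\sqrt m-E\xi_{lric}$ are both within $\eta\omega$ of $g(T)$.*

*Proof.* Let $D$ be either $(A^TA-mI)/(2\sqrt m)$ or $G/2$, and put $Z(x)=x^TDx$. Consider a set $S\ni0$ of vectors of norm at most $\rho$, and let $\tau\ge1$. The deviation inequality of [12] states that
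$$\sup_{y\in S}\big|\|Ay\|-\sqrt m\|y\|\big|\le C(w(S)+\rho\tau)\tag{12}$$
outside an event of probability $2e^{-\tau^2}$. If $w(S)+\rho\tau\le C\omega$, then outside an event of probability $Ce^{-\tau^2}$,
$$\sup_S|Z|\le C\omega(\rho+K^{-1/2}).\tag{13}$$
For the first choice of $D$ this follows from (12). For the second it follows from Sudakov–Fernique and concentration. Taking $S=T\cup\{0\}$ and $\tau=\omega$, we may assume that on $T$
$$|Z(x)|\le C\omega,\qquad\|Ax\|-\sqrt m=Z(x)+O(\omega K^{-1/2}).\tag{14}$$

By the majorizing measure theorem [22], there are sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ and $\sum_j2^{j/2}\operatorname{dist}(x,T_j)\le C\omega$ for all $x\in T$. Fix an integer $N$, and choose $j_0$ with $\omega^2\le2^{j_0}<2\omega^2$. Put
$$I=\{(j,p):j_0\le j<j_0+N,\ p\in T_j\},\qquad\rho_j=\frac{C\omega}{2^{j/2}N},\qquad S_{j,p}=\{y\in T-p:\|y\|\le\rho_j\}.$$
By the pigeonhole principle, the sets $p+S_{j,p}$ cover $T$. Also $\rho_j\le C/N$ and $\log|I|\le C2^N\omega^2$.

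We can write $2Dp=2Z(p)p+r_ph_p$, where $h_p$ is standard normal in $p^\perp$. Here $r_p=\|Ap\|/\sqrt m$ for the first choice of $D$, and $r_p=1$ for the second. For $y\in S_{j,p}$ we have $2p^Ty=-\|y\|^2$, and so
$$Z(p+y)=(1-\|y\|^2)Z(p)+r_ph_p^Ty+Z(y).$$
Let $b_{j,p}=E\max_{y\in S_{j,p}}h_p^Ty\in[0,\omega]$. On each $S_{j,p}$ apply (13) and the concentration of $\max_y(\pm h_p^Ty)$, with $\tau=2\cdot2^{j/2}$. Note that $\rho_j\tau\le C\omega/N$. A union bound and (14) show that, outside an event of probability $Ce^{-\omega^2}$,
$$\max_T(\pm Z)=Y_\pm+O(\omega/N+\omega K^{-1/2}),\qquad Y_\pm=\max_{(j,p)\in I}(\pm Z(p)+b_{j,p}).\tag{15}$$
The variables $Y_\pm$, $\xi_{uric}$, $\xi_{lric}$ and $\max_T(\pm x^TGx)$ have bounded variance by the Poincaré inequality. So (14) and (15) relate their means as well, with an extra error $O(1)$.

It remains to compare $EY_\pm$ for the two choices of $D$. We use the interpolation of [13]. For the first choice and smooth Lipschitz $\Psi$, integration by parts gives
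$$E[Z(p)\Psi(Z)]=\sum_{p'}E[\Gamma_{pp'}\partial_{p'}\Psi(Z)],\qquad\Gamma_{pp'}=\frac{(p^Tp')\,(Ap)^TAp'}{2m}.$$
The second process has covariance $\frac12(p^Tp')^2$. By (12) and polarization,
$$E\max_{p,p'}\big|\Gamma_{pp'}-\tfrac12(p^Tp')^2\big|\le CK^{-1/2}.$$
Replace the maximum over $I$ by $\theta^{-1}\log\sum\exp(\theta\,\cdot)$. The absolute values of the entries of its Hessian sum to at most $2\theta$. Interpolate between independent copies of the two processes with weights $\sqrt t$ and $\sqrt{1-t}$. The two values of $EY_\pm$ then differ by at most
$$\theta^{-1}\log|I|+C\theta K^{-1/2}.$$
For $\theta=2^{N/2}K^{1/4}\omega$ this is at most $C2^{N/2}K^{-1/4}\omega$. Choose first $N$ and then $K$ large. ∎

Lemma 6 carries this information from very tall matrices to matrices of every size.

**Theorem 2** (escape through a mesh with the quadratic width). *For every $\epsilon>0$ there is $C_\epsilon$ such that, for all $m$, $n$ and $T$,*
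$$E\xi_{lric}\ge\sqrt m-(1+\epsilon)g(T)-C_\epsilon.\tag{16}$$
*Moreover, if $(\ell_m(T_m),u_m(T_m),g(T_m)/\sqrt m)$ has a finite limit $(\ell,u,\gamma)$, then*
$$1-\ell\le\gamma\le u-1,\qquad J(u)\le2\gamma^2\le J(\ell).\tag{17}$$

*Proof.* We start with (17). Pass to a subsequence along which $u_{Lm}(T_m)$ and $\ell_{Lm}(T_m)$ have limits $u^{(L)}$ and $\ell^{(L)}$ for every integer $L\ge1$. Apply Lemma 7 with $\omega$ a fixed multiple of $\sqrt m$. It shows that $\sqrt L(u^{(L)}-1)$ and $\sqrt L(1-\ell^{(L)})$ tend to $\gamma$ as $L\to\infty$. Now use (9) with $(\kappa_1,\kappa_2)=(1,L)$ and $(L,1)$. Since $J(1+t)=2t^2+O(|t|^3)$, letting $L\to\infty$ gives (17).

If (16) fails, there is a sequence along which $\sqrt m-E\xi_{lric}-(1+\epsilon)g\to\infty$. Then $m\to\infty$ and eventually $g\le\sqrt m$. By (1) and (10), $g\to\infty$ and $u_m$ is bounded. Pass to a subsequence with a limit $(\ell,u,\gamma)$. If $\gamma>0$, then $1-\ell\ge(1+\epsilon)\gamma$ contradicts (17). If $\gamma=0$, Lemma 7 with $\omega=C(g+1)$ gives $\sqrt m-E\xi_{lric}=g+o(g)$, which is again a contradiction. ∎

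By concentration, if $\sqrt m>(1+\epsilon)g(T)+C_\epsilon+t$ with $t>0$, the kernel of $A$ misses $T$ with probability at least $1-e^{-t^2/2}$. The quantity $g(T)$ is the best possible among those not depending on $m$, since $\sqrt m-E\xi_{lric}\to g(T)$ for every fixed $T$. Combining (11) and (16) also gives a form of $u+\ell\ge2$ that remains meaningful for small distortions:
$$\sqrt m-E\xi_{lric}\le(1+\epsilon)(E\xi_{uric}-\sqrt m)+C'_\epsilon\qquad\text{for all }m,n,T.$$

### 3.2 Numerical results – bounds through the quadratic width

In the linear regime, $2g(S_{ric})/\sqrt n$ converges to the function $\mathcal E(\beta)$ of [8, Theorem 5]. So (17), with $\gamma=\mathcal E(\beta)/(2\sqrt\alpha)$, bounds each restricted isometry constant from both sides.

A numerical value is readily available for the cube $\{\pm n^{-1/2}\}^n$. There $g/\sqrt n$ tends to the Sherrington–Kirkpatrick ground state energy, approximately $0.7632$. Table 2 compares (17) with Gordon's bound and with the lifted bound of [20]. The lifted bound is the stronger upper bound at moderate $\alpha$. The new one overtakes it at large $\alpha$ and is exact in the limit.

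**Table 2.** Bounds on $\sqrt\alpha(1-\ell)$ for the cube, rounded to three decimals.

| $\alpha$ | 1 | 25 | 100 | $\infty$ |
|---|---|---|---|---|
| upper bound (1) | 0.798 | 0.798 | 0.798 | 0.798 |
| lifted upper bound [20] | 0.680 | 0.762 | 0.766 | 0.769 |
| upper bound (17) | 0.763 | 0.763 | 0.763 | 0.763 |
| lower bound (17) | 0.638 | 0.743 | 0.753 | 0.763 |

## 4 Relating the constants of other isometries

The conclusion of [18] points to isometries other than $\ell_2/\ell_2$. We now show that stretching dominates shrinking for a whole class of them.

Let $\varphi:\mathbb R\to\mathbb R$ be convex and Lipschitz, let $F(y)=\sum_{j\le m}\varphi(y_j)$, and let $z$ be standard normal. After uniform approximation, scaling and centering, we may assume that $\varphi$ is smooth with bounded derivatives, that it is 1-Lipschitz, and that $E\varphi(z)=0$.

Apply Lemma 1 to $F/\sqrt m$, and repeat the construction of Section 2.1 with $m_1=m_2=m$ and $v_i(x)=2F(A_ix)/m$. Lemmas 2 and 5 are unchanged. Both projections of $\mathcal K$ now equal $[v^-,v^+]$, where
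$$v^-=\lim E\min_xv_1(x)\le0\le v^+=\lim E\max_xv_1(x).$$

The next lemma replaces Lemmas 3 and 4. Its convexity step follows the control argument of Auffinger and Chen [2]. The case of constant $\zeta$ below is due to Chen [7].

**Lemma 8.** *If $s$ selects $v$ and $s_1>0>s_2$, then $v_1/s_1\ge v_2/s_2$.*

*Proof.* Remove the first rows $a$ and $a'$ of the two matrices. Apply Lemma 2 to the remaining system, and denote its Gibbs average by $\langle\cdot\rangle'$. Define the convex function
$$\Phi_m(\sigma_1,\sigma_2)=E\log\big\langle\exp\big(\sigma_1\varphi(a^Tx)+\sigma_2\varphi(a'^Tx)\big)\big\rangle'.$$
At $(\sigma_1,\sigma_2)=s$ the exponential restores the full perturbed system, whose rows are exchangeable. Hence $\partial_i\Phi_m(s)=\frac12E\langle v_i(x)\rangle\to v_i/2$.

Let $\zeta$ be the distribution function of a finitely supported law on $[0,1]$, and let $\sigma\in\mathbb R$. Define $\psi_\zeta(\sigma)=P(0,0)$ by the following recursion. Start from $P(1,y)=\varphi(y)$. On each interval $[q,q')$ where $\zeta=c$, set
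$$P(q,y)=\frac1{\sigma c}\log E\exp\big(\sigma c\,P(q',y+\sqrt{q'-q}\,z)\big),$$
read as a plain expectation when $\sigma c=0$. The function $\psi_\zeta$ is smooth on $\mathbb R$, and $\psi_\zeta(0)=0$.

We use three standard facts [15, Sections 1.3, 2.3 and 2.4]:

- $\Phi_m(\sigma_1,\sigma_2)$ is a continuous functional of the law of the overlap array;
- the off-diagonal part of a limiting array obeying (3) is a weak limit of overlap arrays of finite Ruelle cascades;
- for a cascade with overlap distribution function $\zeta$ and with the diagonal set to 1, the functional is computed by the recursion above.

Since $a$ and $a'$ are independent, the value for a cascade is $\sigma_1\psi_\zeta(\sigma_1)+\sigma_2\psi_\zeta(\sigma_2)$. Along a subsequence, therefore,
$$\Phi_m(\sigma_1,\sigma_2)\to\sigma_1\psi(\sigma_1)+\sigma_2\psi(\sigma_2),\tag{18}$$
where $\psi$ is a pointwise limit of functions $\psi_\zeta$.

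We claim that each $\psi_\zeta$ is convex. The function $P$ solves $P_q+\frac12(P_{yy}+\sigma\zeta P_y^2)=0$. Let $W$ be a Brownian motion, let $b$ be a bounded progressively measurable process, and put $Y_q=W_q+\sigma\int_0^q\zeta b$. Itô's formula gives
$$E\Big[\varphi\Big(W_1+\sigma\int_0^1\zeta b\Big)-\frac\sigma2\int_0^1\zeta b^2\Big]=\psi_\zeta(\sigma)-\frac\sigma2E\int_0^1\zeta(q)\big(b_q-P_y(q,Y_q)\big)^2dq.$$
The last term vanishes for the feedback control $b_q=P_y(q,Y_q)$.

For $\sigma>0$, it follows that $\psi_\zeta$ is a supremum of convex functions of $\sigma$. For $\sigma<0$, rescaling $b$ gives
$$\psi_\zeta(\sigma)=\inf_bE\Big[\varphi\Big(W_1+\int_0^1\zeta b\Big)+\frac1{2|\sigma|}\int_0^1\zeta b^2\Big].$$
The expression being minimized is jointly convex in $(b,\sigma)$, so its infimum is convex in $\sigma$. Smoothness at zero proves the claim.

Thus $\psi$ is convex and $\psi(0)=0$. By (18), $v_i/2$ is a subgradient of $\sigma\psi(\sigma)$ at $s_i$. Hence
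$$\frac{v_i}{2s_i}=\frac{\psi(s_i)}{s_i}+d_i\qquad\text{for some }d_i\in\partial\psi(s_i).$$
Each term on the right is at least as large for $i=1$ as for $i=2$. ∎

**Theorem 3** (convex losses). *Let $\varphi$ be convex and Lipschitz, and let $w(T_m)=O(\sqrt m)$. Then*
$$E\max_{x\in T_m}F(Ax)+E\min_{x\in T_m}F(Ax)\ge2m\,E\varphi(z)-o(m).$$
*In particular,*
$$E\max_{x\in T_m}\|Ax\|_1+E\min_{x\in T_m}\|Ax\|_1\ge2m\sqrt{2/\pi}-o(m).$$

*Proof.* After the reductions above, we must show that $v^++v^-\ge0$ along every convergent subsequence. Apply Lemma 5 with $V_i(0)=0$ and
$$V_1'(y)=\max(y,0)+\epsilon e^y,\qquad V_2'(y)=\min(y,0)+\epsilon\max(y,0).$$
If the resulting point had $v_2<0$, then $v_1/s_1<1/\theta=v_2/s_2$ would contradict Lemma 8. Let $\theta\to\infty$ and $\epsilon\to0$. Then $\max(v_1,0)^2+\min(v_2,0)^2$ attains its maximum over $\mathcal K$ at a point with $v_2\ge0$. Therefore $(v^-)^2\le(v^+)^2$. ∎

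## 5 Conclusion

Both features of the bounds in [18] have counterparts for the true constants. The two constants are tied together, and stretching is always at least as large as shrinking. Theorem 1 gives every asymptotic relation between them that holds for all sets. Subspaces and orthonormal sets are the two extreme cases.

The results have limits. The use of ultrametricity gives no explicit rate in Theorems 1 and 3 and no explicit value of $C_\epsilon$ in Theorem 2. The Gaussian assumption also matters when the dimension is unrestricted. For a matrix of signs with $n>2^m$ and $k=2$, one has $\ell=0$ and $u=\sqrt2$, a pair outside $\mathcal D$.

We have not located the pair belonging to $S_{ric}$ within $\mathcal D$. We also do not know whether Theorem 3 holds for an arbitrary norm on $\mathbb R^m$, since our proof removes one row at a time and so needs a sum over rows.
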